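\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{{\mathbb C}}
\newcommand{\CH}{{\mathbb C}_{\rm H}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\X}{{\cal X}}
\newcommand{\ii}{{\rm i}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\pf}{\noindent{\bf Proof} \, }
\newcommand{\epf}{\qquad $\Box$\medskip}

\begin{document}

\begin{center}
{\Large Inertias of $A-B_1X_1B_1^{*}-B_2X_2B_2^{*}-B_3X_3B_3^{*}$\\[1mm]
and a minimax rank formula for four diagonal blocks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Let $A$ be a complex Hermitian matrix, and let $X_1,\ldots,X_k$ run over
Hermitian matrices. We study the ranks and inertias of $A-\sum_{j=1}^{k}B_jX_jB_j^{*}$. For $k=3$
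and arbitrary data we determine all attainable inertias: they are the integer points of an explicit
convex polygon. This gives the minimal rank, both without constraint and subject to
$\sum B_jX_jB_j^{*}\leqslant A$ in the L\"owner partial ordering. For $k=4$ we prove a minimax
equality. The rank distance from any unitary matrix $U$ to the unitary matrices with four prescribed
diagonal blocks is the largest number of positive eigenvalues of $T-U^{*}TU$, where $T$ is real
diagonal and scalar on each block. It yields the minimal rank of the four-term function for almost
every $A$ when $[B_1,\ldots,B_4]$ has full column rank, although the four-term problem is NP-hard
in the worst case. The equality can fail for five blocks. For any number of blocks it holds up to a
factor $2$, and no smaller factor works for all numbers of blocks.

\medskip
\noindent{\bf Mathematics Subject Classifications:} 15A03; 15A24; 15A63; 15A83; 15B57

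\medskip
\noindent{\bf Keywords:} Hermitian matrix; matrix function; rank; inertia; L\"owner partial
ordering; shorted matrix; Lagrangian subspace; minimax equality
}

\section{Introduction}

All matrices and vector spaces below are complex and finite-dimensional. We write $\C^{m\times n}$
for the $m\times n$ matrices and $\CH^{m}$ for the Hermitian matrices of order $m$. A matrix $A$ has
rank $r(A)$ and range $\R(A)$, and $\ii$ is the imaginary unit. A Hermitian matrix or form $f$ on a
space $E$ has $i_{+}(f)$ positive and $i_{-}(f)$ negative eigenvalues. We call this pair its inertia
and put
$$
c_{\pm}(f)=\dim E-i_{\pm}(f).
$$
Forms are linear in the second argument. A subspace $E'$ is \emph{neutral} if the restriction $f|E'$
is zero, and the \emph{radical} of $f$ is $E^{\perp}$. The relation $Z\leqslant^{\rm L}A$ means that
$A-Z$ is nonnegative definite, and $Z\leqslant^{-}A$ means that $r(A-Z)=r(A)-r(Z)$.

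\begin{definition}
{\rm For $A\in\CH^{m}$ and $B_j\in\C^{m\times n_j}$, put $B=[\,B_1,\ldots,B_k\,]$ and
\begin{equation}\label{11}
{\cal S}=\Bigl\{\,A-\sum_{j=1}^{k}B_jX_jB_j^{*}\ \Big|\ X_j\in\CH^{n_j}\Bigr\}.
\end{equation}
The \emph{inertia set} of these data is ${\cal I}=\{(i_{+}(Z),i_{-}(Z))\mid Z\in{\cal S}\}$.}
\end{definition}

Tian \cite{T13} solved the inequalities $BXB^{*}\leqslant^{-}A$ and $BXB^{*}\leqslant^{\rm L}A$. He
found that, if the second is solvable, both lead to the same shorted matrix. Its residual has the
least rank that $A-BXB^{*}$ can have, as computed in \cite{TL}. So with one term, asking for a
nonnegative definite residual costs nothing in rank. We ask how far such exact results extend when
there are several terms. The inertia set is the natural object, since it contains both the
unconstrained and the L\"owner-constrained minimal rank.

The extremal inertias for $k=1$ are in \cite{T10}, and the case $k=2$ was settled by Chu, Hung and
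Woerdeman \cite{CHW} and by Liu and Tian \cite{LT}. We know of no published solution for $k\geqslant3$.
The closest results concern unknown diagonal blocks. Grossmann and Woerdeman \cite{GW} studied
non-Hermitian completions of block cycles with invertible blocks, a class that includes three unknown
diagonal blocks. Tun\c{c}el, Vavasis and Xu \cite{TVX} proved NP-hardness of the real semidefinite
problem with an unknown diagonal, in which the number of terms grows with $m$. Our results are as
follows.
\begin{enumerate}
\item[(a)] For $k=3$ and all data, ${\cal I}$ is a translate of the set of nonnegative integer
solutions of
$$
\rho\leqslant p+q\leqslant m',\qquad p+2q\geqslant\mu_{+},\qquad 2p+q\geqslant\mu_{-},
$$
with explicit constants (Theorem \ref{T32}).
\item[(b)] For $k\leqslant4$, $B$ of full column rank, and $A$ outside a set of measure zero,
\begin{equation}\label{12}
\min_{Z\in{\cal S}}r(Z)=m-r(B)+\max_{T}\,i_{+}\bigl(\ii(CT-TC)\bigr),\qquad C=B^{*}A^{-1}B,
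\end{equation}
where $T=\diag(t_1I_{n_1},\ldots,t_kI_{n_k})$ is real (Theorem \ref{T42}). The unitary form of this
equality has no exceptional set (Theorem \ref{T41}). It can fail for $k=5$.
\item[(c)] For $k=4$, computing the minimal rank for all $A$ is NP-hard, even when $B=I_m$
(Theorem \ref{T51}).
\end{enumerate}
The proof of (a) turns the problem into one of extending three neutral subspaces to three Lagrangian
subspaces with a prescribed Maslov index. That index, and the device of using triples with sum zero,
are classical \cite{LV,Wa}. The main outside ingredient of both (a) and (b) is a theorem of Li and
Sze \cite{LS} on pairs of Hermitian forms.

Section 2 collects the tools. Section 3 treats three terms and the L\"owner inequality, Section 4
proves the minimax equality, and Section 5 proves the hardness result.

\section{Preliminary results}

We shall often use the interlacing inequalities
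\begin{equation}\label{21}
c_{\pm}(f|E')\leqslant c_{\pm}(f)\leqslant c_{\pm}(f|E')+\dim E-\dim E'.
\end{equation}
The first two lemmas are known. An \emph{embedding} is an injective linear map that preserves the forms.

\begin{lemma}[Witt; see \cite{Sc}]\label{L21}
A space with a Hermitian form $f$ embeds in a nondegenerate space of inertia $(p,q)$ if and only if
$c_{-}(f)\leqslant p$ and $c_{+}(f)\leqslant q$. Any two embeddings differ by an isometry of the target.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.1]{LS}}]\label{L22}
Two Hermitian forms $f,f'$ have a common neutral subspace of dimension $a$ if and only if every real
linear combination of them has at least $a$ nonnegative eigenvalues.
\end{lemma}

The next lemma is the usual passage to a shorted matrix. Its constants $e_{\pm}$ are those of the
one-term theory \cite{T10,T13}.

\begin{lemma}\label{L23}
Put $e_{\pm}=r[\,A,\,B\,]-i_{\mp}\left[\begin{smallmatrix}A&B\\B^{*}&0\end{smallmatrix}\right]$ and
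$m'=r[\,A,\,B\,]-e_{+}-e_{-}$. Elementary congruence operations produce $A'\in\CH^{m'}$ and
$B_j'\in\C^{m'\times n_j}$ such that $[\,B_1',\ldots,B_k'\,]$ has full row rank and, for all Hermitian $X_j$,
$$
i_{\pm}\Bigl(A-\sum B_jX_jB_j^{*}\Bigr)=e_{\pm}+i_{\pm}\Bigl(A'-\sum B_j'X_jB_j'^{*}\Bigr).
$$
\end{lemma}

\pf Make $\R(B)$ the span of the first $r(B)$ coordinates. Bring the complementary principal block of
$A$ to the form $0\oplus\Delta$ with $\Delta$ nonsingular, clear the rows and columns through $\Delta$,
and reduce the remaining off-diagonal block to rank normal form. After deleting zero rows and columns,
$$
A=\begin{bmatrix}A'&*&0&0\\ *&*&I_a&0\\0&I_a&0&0\\0&0&0&\Delta\end{bmatrix},\qquad
B_j=\begin{bmatrix}B_j'\\ *\\0\\0\end{bmatrix}.
$$
In every matrix of ${\cal S}$ the blocks $I_a$ clear the starred positions. This gives the formula
with $a+i_{\pm}(\Delta)$ in place of $e_{\pm}$. These numbers agree, because
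$r[\,A,\,B\,]=r(B)+a+r(\Delta)$ and the bordered matrix has $i_{\mp}=r(B)+i_{\mp}(\Delta)$. \epf

For $k=3$ we put $N_j=\ker B_j^{*}$, $N_j'=\bigcap_{l\neq j}N_l$, and
\begin{equation}\label{22}
\widehat\X=\{(x_1,x_2,x_3)\in N_1\times N_2\times N_3\mid x_1+x_2+x_3=0\}.
\end{equation}
Each $C\in\CH^{m}$ defines a Hermitian form on $\widehat\X$ by
\begin{equation}\label{23}
h_C(x,y)=\ii\,(x_1^{*}Cy_2-x_2^{*}Cy_1).
\end{equation}
Since the components sum to zero, this expression is invariant under cyclic permutations of the
indices. It vanishes for $C=B_1X_1B_1^{*}$, and hence for each $C=B_jX_jB_j^{*}$. Thus $h_Z=h_A$ for
all $Z\in{\cal S}$.

\begin{lemma}\label{L24}
Let $k=3$ and let $B$ have full row rank. Suppose that $C\in\CH^{m}$ satisfies $h_C=0$, and $u^{*}Cy=0$
for all $u\in N_j'$, $y\in N_j$, $j=1,2,3$. Then $C=\sum B_jX_jB_j^{*}$ with Hermitian $X_j$.
\end{lemma}

\pf It suffices to write $C=C_1+C_2+C_3$ with $C_j$ Hermitian and $C_jN_j=0$. The classical normal
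form of three subspaces (see \cite{GP}) is
$$
\C^{m}\cong\bigoplus_{J\subseteq\{1,2,3\}}V_J\oplus M^2,\qquad N_j=\bigoplus_{J\ni j}V_J\oplus M_j,
$$
where $M_1=M\oplus0$, $M_2=0\oplus M$ and $M_3=\{(v,v)\mid v\in M\}$. Here $V_{\{1,2,3\}}=\ker B^{*}=0$.
We distribute the blocks of the form $C$, each together with its adjoint.

The block on $V_J\times V_{J'}$ goes into $C_j$ if there is a $j\notin J\cup J'$. Otherwise one of the
two spaces lies in some $N_j'$ and the other in $N_j$, so the block is zero. Next take the block on
$V_J\times M^2$. If $J$ misses two indices $j,l$, then $M^2=M_j\oplus M_l$ splits the block between
$C_j$ and $C_l$. If $J$ misses only $j$, the block vanishes on $V_J\times M_j$ and goes into $C_j$.
Finally, $h_C=0$ forces the block on $M^2\times M^2$ to have a Hermitian off-diagonal entry $F$, and
$$
\begin{bmatrix}F_1&F\\F&F_2\end{bmatrix}=\begin{bmatrix}0&0\\0&F_2+F\end{bmatrix}
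+\begin{bmatrix}F_1+F&0\\0&0\end{bmatrix}+\begin{bmatrix}-F&F\\F&-F\end{bmatrix}
$$
is the required splitting. \epf

We also need a version of Finsler's lemma for subspaces.

\begin{lemma}\label{L25}
Let $g,h$ be Hermitian forms on $E$, and let $E_0$ be the radical of $h$. Suppose that
$i_{+}(g+th)\geqslant a$ for all real $t$, and that $i_{\pm}(h)+i_{+}(g|E_0)\geqslant a$ for both signs.
Then $E$ has an $a$-dimensional subspace on which $h=0$ and $g$ is positive definite.
\end{lemma}

\pf Fix a positive definite form $I$ on $E$. Add a maximal $h$-positive subspace to a maximal
$g$-positive subspace of $E_0$. The sum has dimension at least $a$. On it $h$ is nonnegative and
$g+t_0h$ is positive definite for some $t_0$. So for small $\varepsilon>0$,
\begin{equation}\label{24}
i_{+}(g-\varepsilon I+th)\geqslant a
\end{equation}
for all $t\geqslant t_0$. The same argument applies near $t=-\infty$. By compactness of the remaining
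interval, one $\varepsilon>0$ gives (\ref{24}) for all real $t$.

On $E\oplus\C^{a}$ take $f=(g-\varepsilon I)\oplus(-I_a)$ and $f'=h\oplus0$. The form
$\alpha f+\alpha'f'$ has at least $a$ nonnegative eigenvalues, coming from the first summand if
$\alpha>0$ and from the second if $\alpha\leqslant0$. Lemma \ref{L22} gives a common neutral subspace
of dimension $a$. It projects injectively to $E$, and on the image $h=0$ and $g-\varepsilon I$ is
nonnegative. \epf

A \emph{split space} is a nondegenerate Hermitian space $(S,h)$ of inertia $(n,n)$. A \emph{Lagrangian}
is a neutral subspace of dimension $n$, and two Lagrangians are \emph{transversal} if they meet in zero.
In coordinates with $h=I_n\oplus(-I_n)$, neutral subspaces are the graphs of isometries defined on
subspaces of $\C^n$, and Lagrangians are the graphs of unitary matrices. By the Gram--Schmidt process, a
neutral subspace close to a subspace of a Lagrangian $L$ lies in a Lagrangian close to $L$. The
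Lagrangians containing a neutral subspace $P$ correspond to those of the split space $P^{\perp}/P$, so
they are parametrized by the unitary group ${\rm U}(n-\dim P)$.

\begin{lemma}\label{L26}
Let $(S,h)$ be a split space of dimension $2n$.
\begin{enumerate}
\item[{\rm(a)}] Neutral subspaces $P_1,P_2$ with $P_1\cap P_2=0$ lie in transversal Lagrangians.
\item[{\rm(b)}] Let $E\subseteq S$ and $s=\max\{0,\dim E-n\}$. Then $i_{\pm}(h|E)\geqslant s$, and each
neutral $s$-dimensional subspace $\Sigma\subseteq E$ is a limit of $s$-dimensional subspaces of the form
$L\cap E$ with $L$ Lagrangian.
\end{enumerate}
\end{lemma}

\pf (a) Choose bases in which the pairing of $P_1$ with $P_2$ is $I_a\oplus0$. Lemma \ref{L21} gives
$\dim P_1+\dim P_2-a\leqslant n$. Take any two transversal Lagrangians with dual bases. Map the first $a$
basis vectors of $P_j$ to the first $a$ basis vectors of the $j$th Lagrangian, and map the others to
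further basis vectors of it, using no further index twice. This embeds $P_1\oplus P_2$ in $S$, and the
uniqueness part of Lemma \ref{L21} proves (a).

(b) The inequality follows from Lemma \ref{L21}. Write $h|E=I\oplus(-I)\oplus0$, and let $F_{+},F_{-},F_0$
be the corresponding blocks of a basis matrix of $\Sigma$. As $F_{+}^{*}F_{+}=F_{-}^{*}F_{-}$ and
$F_{\pm}$ have at least $s$ rows, $F_{\pm}=U_{\pm}H$ with $U_{\pm}^{*}U_{\pm}=I_s$ and $H$ nonnegative
definite. Replacing $H$ by $H+\varepsilon I_s$, we may assume that $\Sigma\cap E^{\perp}=0$. Then
$(E\cap\Sigma^{\perp})/\Sigma$ has dimension $\dim E-2s\leqslant n-s$ in the split space
$\Sigma^{\perp}/\Sigma$ of dimension $2(n-s)$. Unitary matrices are Zariski dense among all matrices, so
some Lagrangian of $\Sigma^{\perp}/\Sigma$ meets this subspace in zero. Its preimage $L$ satisfies
$L\cap E=\Sigma$. \epf

If $P_1,P_2$ are neutral for $h$ and meet in zero, then
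\begin{equation}\label{25}
g(\xi_1+\xi_2,\,\eta_1+\eta_2)=\ii\,h(\xi_2,\eta_1)-\ii\,h(\xi_1,\eta_2),\qquad \xi_j,\eta_j\in P_j,
\end{equation}
is a Hermitian form on $P_1\oplus P_2$. For pairwise transversal Lagrangians $L_1,L_2,L_3$, form $g$
on $S=L_1\oplus L_2$ and call the inertia of $g|L_3$ the \emph{type} of the triple. The signature of
$g|L_3$ is, up to sign, the Maslov index.

There is a standard model. Let $(W,\langle\cdot,\cdot\rangle)$ be nondegenerate of inertia $(p,q)$. Let
$S(W)$ consist of the triples in $W^3$ with sum zero, with the form
$h(x,y)=\ii(\langle x_1,y_2\rangle-\langle x_2,y_1\rangle)$, and let $L_j=\{x\mid x_j=0\}$. Then
$g((-u,u,0),(-v,v,0))=2\langle u,v\rangle$, so the type is $(p,q)$. Every transversal triple is
isomorphic to such a model. Indeed, $g(u,v)=-2\ii h(u_1,v_2)$ on $L_3$, where subscripts denote
components in $L_1\oplus L_2$. So $W=(L_3,g/2)$ is nondegenerate, and $(-v,u,v-u)\mapsto u_1+v_2$ is the
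required isometry. In particular, the type is locally constant and invariant under cyclic permutations
of the triple.

\section{Inertias of $A-B_1X_1B_1^{*}-B_2X_2B_2^{*}-B_3X_3B_3^{*}$}

Let $k=3$. In view of Lemma \ref{L23}, we first suppose that $B$ has full row rank. Put
$$
\widehat P_j=\{x\in\widehat\X\mid x_j=0\},\qquad
D_j=\{x\in\widehat P_j\mid Ax_1,Ax_2,Ax_3\in\R(B_j)\}.
$$
Thus $\widehat P_1=\{(0,u,-u)\mid u\in N_1'\}$, and cyclically. The $\widehat P_j$ are neutral for $h_A$,
and their sum is direct because $N_1\cap N_2\cap N_3=0$. The $D_j$ lie in the radical of $h_A$. So $h_A$
induces a form $h$ on
$$
\X=\widehat\X/(D_1\oplus D_2\oplus D_3),
$$
and the subspaces $P_j=\widehat P_j/D_j$ of $\X$ are neutral and independent. Let $R$ be the radical of
$h$, and put
$$
w=\max\{i_{+}(h),i_{-}(h)\},\quad R_0=R\cap(P_1\oplus P_2\oplus P_3),\quad Y=(P_1\oplus P_2)\cap P_3^{\perp}.
$$
Define $g$ on $P_1\oplus P_2$ by (\ref{25}), and pull it back to $P_1\oplus P_2\oplus P_3$ by the
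projection $\pi$ along $P_3$. The constants of the polygon are
\begin{align}
\rho&=w+\max_{j<l}\,\dim\bigl(R\cap(P_j\oplus P_l)\bigr),\label{31}\\
\mu_{\pm}&=\max\Bigl\{\,w+c_{\pm}(g|R_0),\ \ \dim P_3+\max_{t\in{\mathbb R}}c_{\pm}\bigl((g+th)|Y\bigr)\Bigr\}.
\label{32}
\end{align}
All these subspaces are found by solving linear equations. The maximum over $t$ is a finite test, since
the inertia of a pencil changes only where its rank drops.

A \emph{realization of type} $(p,q)$ consists of a transversal triple $L_1,L_2,L_3$ of type $(p,q)$ in a
split space $S$, and a form-preserving linear map $\phi:\X\to S$ that sends each $P_j$ injectively into
$L_j$. The map $\phi$ itself need not be injective.

\begin{lemma}\label{L31}
Let $B$ have full row rank. Then $(p,q)\in{\cal I}$ if and only if $p+q\leqslant m$ and there is a
realization of type $(p,q)$.
\end{lemma}

\pf Let $W$ be nondegenerate of inertia $(p,q)$. If $Z\in{\cal S}$ has this inertia, write
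$x^{*}Zy=\langle Fx,Fy\rangle$ with $F:\C^m\to W$ linear. The map $x\mapsto(Fx_1,Fx_2,Fx_3)$ from
$\widehat\X$ to $S(W)$ preserves the forms, since $h_Z=h_A$, and it sends $\widehat P_j$ into $L_j$. If
$u\in N_j'$ and $Fu=0$, then $0=Zu=Au-B_jX_jB_j^{*}u$. So the kernel on $\widehat P_j$ lies in $D_j$.
Identify $\X$ with a complement of $D_1\oplus D_2\oplus D_3$ that contains a complement of each $D_j$ in
$\widehat P_j$. Restriction to it gives a realization.

Conversely, take a realization in $S(W)$ and lift $\phi$ to $\widehat\X$. Its $j$th component vanishes on
$\widehat P_j$. Hence it has the form $F_jx_j$, with $F_j$ linear on
$N_j^{\circ}=\{x_j\mid x\in\widehat\X\}$. We have $\sum F_jx_j=0$ on $\widehat\X$, so any linear
extensions of the $F_j$ to the $N_j$ are restrictions of a single map $F:\C^m\to W$. The values of $F$ on
$N_j'$ do not depend on the extensions. We choose the extensions so that
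\begin{equation}\label{33}
\langle Fu,Fy\rangle=u^{*}Ay\qquad(u\in N_j',\ y\in N_j).
\end{equation}
For $y\in N_j^{\circ}$ this holds because $\phi$ preserves the forms. Now let $y$ run through a basis of
a complement of $N_j^{\circ}$ in $N_j$. If $u\in N_j'$ and $Fu=0$, injectivity on $P_j$ gives
$Au\in\R(B_j)$, and so $u^{*}Ay=0$. As $W$ is nondegenerate, $Fy$ can be chosen to satisfy (\ref{33}).

Define $Z$ by $x^{*}Zy=\langle Fx,Fy\rangle$. Lemma \ref{L24} applies to $A-Z$. So $Z\in{\cal S}$, with
$i_{+}(Z)\leqslant p$ and $i_{-}(Z)\leqslant q$. As long as $r(Z)<m$, some column $b$ of $B$ lies outside
$\R(Z)$. Passing to $Z\pm bb^{*}\in{\cal S}$ then raises $i_{\pm}$ by one and preserves $i_{\mp}$. In this
way we reach $(p,q)$. \epf

\begin{theorem}\label{T32}
Let $A\in\CH^{m}$ and $B_j\in\C^{m\times n_j}$, $j=1,2,3$.
\begin{enumerate}
\item[{\rm(a)}] If $B$ has full row rank, then ${\cal I}$ consists of the pairs of nonnegative integers
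$(p,q)$ with
\begin{equation}\label{34}
\rho\leqslant p+q\leqslant m,\qquad p+2q\geqslant\mu_{+},\qquad 2p+q\geqslant\mu_{-}.
\end{equation}
\item[{\rm(b)}] In general, ${\cal I}$ is the translate by $(e_{+},e_{-})$ of the set in {\rm(a)} formed
from the data $A',B_1',B_2',B_3'$ of Lemma {\rm\ref{L23}}.
\end{enumerate}
\end{theorem}

\pf Part (b) follows from (a). Put $n=p+q$. By Lemma \ref{L31}, we must show that a realization of type
$(p,q)$ exists if and only if
\begin{equation}\label{35}
n\geqslant\rho,\qquad n+q\geqslant\mu_{+},\qquad n+p\geqslant\mu_{-}.
\end{equation}
Replacing $h$ by $-h$ replaces $g$ by $-g$, exchanges $\mu_{+}$ with $\mu_{-}$, and reverses types. We use
this symmetry in both directions.

\medskip
\emph{Necessity.} Take a realization and let $K=\ker\phi$. Then $K\subseteq R$, and Lemma \ref{L21} for
$\X/K$ gives
\begin{equation}\label{36}
\dim R-\dim K\leqslant n-w.
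\end{equation}
Transversality gives $K\cap(P_j\oplus P_l)=0$. Hence $n\geqslant\rho$.

The map $\phi\pi$ is injective on $K\cap R_0$, sends it into $L_3$, and preserves $g$. So
$c_{+}(g|K\cap R_0)\leqslant q$. By (\ref{21}) and (\ref{36}), $c_{+}(g|R_0)\leqslant q+n-w$.

Next, a $p$-dimensional $g$-positive subspace of $L_3$ has codimension $n+q-\dim P_3$ in
$\phi(P_3)^{\perp}$, and $\phi$ maps $Y$ injectively into $\phi(P_3)^{\perp}$. So $Y$ has a subspace of at
most this codimension on which $h=0$ and $g$ is positive definite. Thus
$c_{+}((g+th)|Y)\leqslant n+q-\dim P_3$ for all $t$. This proves $n+q\geqslant\mu_{+}$, and symmetry gives
$n+p\geqslant\mu_{-}$.

\medskip
\emph{Sufficiency.} Assume (\ref{35}). Fix a split space $S$ of dimension $2n$, and put
$d=\min\{n-w,\dim R\}$. Call a subspace $K\subseteq R$ \emph{admissible} if it has codimension $d$ and meets
each $P_j\oplus P_l$ in zero. Since $n\geqslant\rho$, the admissible subspaces form a nonempty Zariski open
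subset of a complex Grassmannian. This subset is dense and connected.

For admissible $K$, Lemma \ref{L21} gives a form-preserving map $\phi:\X\to S$ with kernel $K$, unique up
to an isometry of $S$. Let ${\cal M}$ be the set of triples of Lagrangians with $L_j\supseteq\phi(P_j)$.
Let $Q(K)$ be the set of $q'$ for which ${\cal M}$ contains a transversal triple of type $(n-q',q')$. We
have to find $K$ with $q\in Q(K)$.

\medskip
\emph{Step 1. Transversal triples are dense in ${\cal M}$, and $Q(K)$ is a nonempty interval of integers.}

Identify ${\cal M}$ with the connected group $\prod_j{\rm U}(n-\dim P_j)$. The condition
$L_j\cap L_l\neq0$ is the vanishing of a real analytic determinant. By Lemma \ref{L26}(a) this determinant
is not identically zero, which proves density.

Let $\gamma$ and $\gamma\sigma_1\cdots\sigma_a$ be two transversal triples, where each $\sigma_b$ differs
from the identity in just one factor, and there by a matrix of rank one. The spectral theorem provides such
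a factorization. After a small change of $\gamma$, all the triples $\gamma\sigma_1\cdots\sigma_b$ are
transversal and the types at the two ends are unchanged. Consecutive triples differ in one Lagrangian, whose
two positions share a hyperplane. By cyclic invariance we may take it to be $L_3$. Then (\ref{21}) shows that
$q'$ changes by at most one.

\medskip
\emph{Step 2. If $q'\in Q(K)$, then $q'\in Q(K')$ for all $K'$ near $K$.}

Fix a projection $\kappa$ of $\X$ onto $K$. A nearby $K'$ is the graph of a small linear map
$\varepsilon:K\to R\cap\ker\kappa$. The map $\phi'=\phi(1-\varepsilon\kappa)$ preserves the forms and has
kernel $K'$. The neutral subspace $\phi'(P_j)$ is close to $\phi(P_j)\subseteq L_j$, so it lies in a
Lagrangian close to $L_j$. The new triple is transversal and has the same type.

\medskip
\emph{Step 3. There is an admissible $K$ with $\min Q(K)\leqslant q$.}

We choose $K$, then $L_3$, and then $L_1$ and $L_2$. Put $s_0=\max\{0,\dim R_0-d\}$. If $s_0>0$, then
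$d=n-w$, and $n+q\geqslant\mu_{+}$ gives $i_{+}(g|R_0)\geqslant s_0-q$. So in every case $R_0$ has a subspace
$K_0$ of dimension $s_0$ with $c_{+}(g|K_0)\leqslant q$. Take $K$ of codimension $d$ in $R$ with
$K\cap R_0=K_0$. This intersection has the least possible dimension, so it varies continuously with $K$.
After a small change, $K$ is admissible and still $c_{+}(g|K\cap R_0)\leqslant q$.

From now on we work in $S$, identifying $P_1\oplus P_2$, $Y$ and $P_3$ with their images. The subspace
$Y_0=(P_1\oplus P_2)\cap P_3$ of $S$ is the injective image of $K\cap R_0$ under $\phi\pi$. Hence
\begin{equation}\label{37}
i_{+}(g|Y_0)\geqslant\dim Y_0-q.
\end{equation}
It lies in the radical of $h|Y$, and $Y/Y_0$ is a subspace of the split space $P_3^{\perp}/P_3$. Put
$$
s=\max\{\dim Y_0,\ \dim Y+\dim P_3-n\}.
$$
Every Lagrangian $L_3\supseteq P_3$ meets $Y$ in dimension at least $s$, and Lemma \ref{L26}(b) gives
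\begin{equation}\label{38}
i_{\pm}(h|Y)\geqslant s-\dim Y_0.
\end{equation}
We claim that there is an $h$-neutral subspace $\Sigma$ with
\begin{equation}\label{39}
Y_0\subseteq\Sigma\subseteq Y,\qquad\dim\Sigma=s,\qquad c_{+}(g|\Sigma)\leqslant q.
\end{equation}
If $s=\dim Y_0$, take $\Sigma=Y_0$. Otherwise $n+q\geqslant\mu_{+}$ gives $i_{+}((g+th)|Y)\geqslant s-q$ for
all $t$. Together with (\ref{37}) and (\ref{38}), this allows us to apply Lemma \ref{L25}. We obtain an
$h$-neutral, $g$-positive subspace $E\subseteq Y$ of dimension at least $s-q$. The space $E+Y_0$ is
$h$-neutral. Inside it, extend a maximal $g$-positive subspace of $Y_0$ until its dimension is at least $s-q$,
keeping it $g$-positive. By (\ref{37}) this takes at most $s-\dim Y_0$ new vectors. Adjoin them to $Y_0$, and
enlarge the result to an $h$-neutral subspace of $Y$ of dimension $s$, as (\ref{38}) permits. This proves
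the claim.

Apply Lemma \ref{L26}(b) to $\Sigma/Y_0\subseteq Y/Y_0$. The last condition in (\ref{39}) is open, so we get
a Lagrangian $L_3\supseteq P_3$ with $\dim(L_3\cap Y)=s$ and
\begin{equation}\label{310}
c_{+}(g|L_3\cap Y)\leqslant q.
\end{equation}
The intersection again has the least possible dimension, so (\ref{310}) survives small changes of $L_3$. By
Step 1 we may therefore assume that $L_3$ belongs to a transversal triple in ${\cal M}$.

Choose coordinates in which $S=\C^n\oplus\C^n$, $L_3=0\oplus\C^n$ and
\begin{equation}\label{311}
h((x,y),(x',y'))=\ii\,(x^{*}y'-y^{*}x').
\end{equation}
For $j=1,2$, the Lagrangian $L_j$ is the graph of a Hermitian matrix $H_j$, and $P_j$ is the part of this graph
over a subspace $W_j$. The elements of $L_3$ are the vectors $(x,H_1x)-(x,H_2x)$, and $g$ takes the value
$2x^{*}(H_1-H_2)x$ on such a vector. So the type is the inertia of the nonsingular matrix $H=H_1-H_2$. Since
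$L_3\cap Y=L_3\cap(P_1\oplus P_2)$, inequality (\ref{310}) says that $c_{+}(H|W_1\cap W_2)\leqslant q$.

Let $\Pi_j$ be the orthogonal projector with kernel $W_j$. Replace $H_1$ by $H_1+\lambda\Pi_1$ and $H_2$ by
$H_2-\lambda\Pi_2$. The triple stays in ${\cal M}$, and $H$ becomes $H+\lambda(\Pi_1+\Pi_2)$. The matrix
$\Pi_1+\Pi_2$ is nonnegative definite with kernel $W_1\cap W_2$. So for large $\lambda$ the new $H$ has at least
$n-q$ positive eigenvalues. It is also nonsingular, its determinant being a nonzero polynomial in $\lambda$.
This completes Step 3.

\medskip
By symmetry, some admissible $K$ has $\max Q(K)\geqslant q$. Suppose that $q$ lies in no $Q(K)$. By Step 1, each
$Q(K)$ lies wholly below or wholly above $q$. Both cases occur, and by Step 2 both define open sets of admissible
subspaces. This contradicts connectedness. \epf

We can now compare the two rank minima that coincide for one term.

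\begin{corollary}\label{C33}
Let $k=3$, and form $\rho$ and $\mu_{+}$ from the reduced data of Lemma {\rm\ref{L23}}.
\begin{enumerate}
\item[{\rm(a)}] The minimal rank in ${\cal S}$ is $e_{+}+e_{-}+\rho$.
\item[{\rm(b)}] The inequality $\sum B_jX_jB_j^{*}\leqslant^{\rm L}A$ is solvable if and only if $e_{-}=0$. In that
case the minimal rank of $A-\sum B_jX_jB_j^{*}$ over its solutions is $e_{+}+\mu_{+}$.
\item[{\rm(c)}] We have $\rho\leqslant\mu_{+}\leqslant2\rho$, and the factor $2$ is best possible. If $B_3=0$, then
$\mu_{+}=\rho$.
\end{enumerate}
\end{corollary}

\pf We work with the reduced data. By (\ref{25}), $g$ vanishes on each $R\cap(P_j\oplus P_l)$, so
$\mu_{\pm}\geqslant\rho$. The set ${\cal S}$ contains the positive definite matrix $A+\lambda BB^{*}$ for large
$\lambda$, so $\rho\leqslant\mu_{+}\leqslant m$. Step 1 used only $n\geqslant\rho$. With Lemma \ref{L31} it therefore
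gives some $(p,q)\in{\cal I}$ with $p+q=\rho$. This proves (a), and (\ref{34}) then gives $\mu_{\pm}\leqslant2\rho$.
Hence $(\mu_{+},0)$ satisfies (\ref{34}), which proves (b).

If $B_3=0$, then $P_3=R=0$ and $Y=\X=P_1\oplus P_2$. Every $g+th$ is nondegenerate of inertia $(w,w)$, so
$\mu_{+}=\rho=w$. Finally, let $A$ be the $3\times3$ matrix with all entries $-1$, and let the $B_j$ be the columns of
$I_3$. Then $\rho=1$. A nonnegative definite matrix $Z$ of rank one has $z_{12}z_{23}z_{31}\geqslant0$, so
$\mu_{+}=2$. \epf

\section{A minimax equality for four diagonal blocks}

Fix a partition $m=n_1+\cdots+n_k$, with coordinate projectors $\Pi_1,\ldots,\Pi_k$. In this section $T=\sum t_j\Pi_j$
with real $t_j$. For a unitary matrix $U$ of order $m$, put
$$
\delta(U)=\min_{D}r(U-D),\qquad b(U)=\max_{T}\,i_{+}(T-U^{*}TU),
$$
where $D$ runs over the block diagonal unitary matrices.

We pass between Hermitian and unitary matrices by the Cayley transform $U_A=(A-\ii I)(A+\ii I)^{-1}$. Its values are
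the unitary matrices without the eigenvalue $1$, and
\begin{equation}\label{41}
r(U_A-U_X)=r(A-X),\qquad (A+\ii I)^{*}(T-U_A^{*}TU_A)(A+\ii I)=2\ii(AT-TA).
\end{equation}

\begin{theorem}\label{T41}
Let $U$ be unitary.
\begin{enumerate}
\item[{\rm(a)}] For every $k$, we have $b(U)\leqslant\delta(U)\leqslant2b(U)$.
\item[{\rm(b)}] If $k\leqslant4$, then $\delta(U)=b(U)$. For $k=4$, the maximum defining $b(U)$ is attained at
$(t_1,\ldots,t_4)=\pm(1,-1,0,\lambda)$ for some real $\lambda$.
\end{enumerate}
\end{theorem}

\pf Put $G_j=\Pi_j-U^{*}\Pi_jU$ and $G_T=\sum t_jG_j$, and note that $\sum G_j=0$. A subspace $K$ is neutral for $G_j$
exactly when $\|x_j\|=\|(Ux)_j\|$ on $K$. This means that $(Ux)_j=D_jx_j$ on $K$ for some unitary $D_j$. Hence
$m-\delta(U)$ is the largest dimension of a subspace that is neutral for all $G_j$. In particular
$b(U)\leqslant\delta(U)$.

For the upper bound in (a) we use an argument going back to Flanders \cite{Fl}. Choose $G_T$ of maximal rank, with kernel
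$K$. In $G_T+\varepsilon G_j$, the Schur complement of the block complementary to $K$ is
$\varepsilon G_j|K+O(\varepsilon^2)$. By maximality it vanishes for all small $\varepsilon$. So $K$ is neutral for every
$G_j$, and $\delta(U)\leqslant r(G_T)\leqslant2b(U)$.

For $k\leqslant3$ the $G_j$ span a real space of dimension at most two, and (b) follows from Lemma \ref{L22}. When $k=3$,
a single $T$ is enough:
\begin{equation}\label{42}
\delta(U)=b(U)=\max\{i_{+}(G_1-G_2),\,i_{-}(G_1-G_2)\}.
\end{equation}
To see this, multiply $U$ by a unimodular scalar so that $U=U_A$; the $G_j$ do not change. By (\ref{41}), $G_T$ is congruent
to the block matrix $[\,\ii(t_l-t_j)A_{jl}\,]$. Let $t$ and $t'$ be triples with distinct entries. Choose a sign $\epsilon$
so that the three numbers $\epsilon(t_l'-t_j')/(t_l-t_j)$, $j<l$, have positive product. They can then be written as
$a_ja_l$ with real nonzero $a_1,a_2,a_3$. So $G_{T'}$ is congruent to $\epsilon G_T$. Such triples are dense and $i_{+}$ is
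lower semicontinuous, which proves (\ref{42}).

Now let $k=4$. Let $b_0$ be the largest value of $i_{\pm}(G_1-G_2+\lambda G_4)$ over both signs and all real $\lambda$. By
lower semicontinuity, every real combination of $G_1-G_2$ and $G_4$ has at most $b_0$ negative eigenvalues. Lemma \ref{L22}
gives a subspace $K$ of dimension $m-b_0$ that is neutral for these two forms. We shall replace it by one that is neutral
for all four.

Choose a unitary $D_4$ such that
$$
K\subseteq E:=\{x\mid(Ux)_4=D_4x_4\}.
$$
Write $x=(x',x_4)$ with $x'\in\C^{m-n_4}$, and write the last block row of $U$ as $[\,V,\,U_{44}\,]$. Then $E$ is defined by
$(D_4-U_{44})x_4=Vx'$. If $z^{*}(D_4-U_{44})=0$, then $\|U_{44}^{*}z\|=\|z\|$, and so $z^{*}V=0$. Therefore
$\R(V)\subseteq\R(D_4-U_{44})$, and the map $x\mapsto x'$ from $E$ to $\C^{m-n_4}$ is onto.

On $E$ we have $\|(Ux)'\|=\|x'\|$. So there is a unitary matrix $U'$ of order $m-n_4$ with $(Ux)'=U'x'$ on $E$. For
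$j\leqslant3$, the form $G_j|E$ is the pullback of the form $G_j'$ belonging to $U'$. Thus the image $K'$ of $K$ is neutral
for $G_1'-G_2'$. By (\ref{42}), $U'$ agrees with a block diagonal unitary $D'$ on a subspace $K''$ with
$\dim K''\geqslant\dim K'$. On the preimage of $K''$ in $E$, the matrix $U$ agrees with $D'\oplus D_4$. By surjectivity this
preimage has dimension at least $\dim K$. Hence $\delta(U)\leqslant b_0\leqslant b(U)$. \epf

For $A\in\CH^{m}$, let ${\rm mr}(A)$ be the minimum of $r(A-X)$ over block diagonal Hermitian $X$. Let
$\underline{\rm mr}(A)$ be the least $a$ such that $A$ is a limit of Hermitian matrices with ${\rm mr}\leqslant a$. Put
$$
\beta(A)=\max_{T}\,i_{+}\bigl(\ii(AT-TA)\bigr).
$$

\begin{theorem}\label{T42}
With this notation the following statements hold.
\begin{enumerate}
\item[{\rm(a)}] For every $k$ and every $A$, we have $\beta(A)\leqslant\underline{\rm mr}(A)\leqslant2\beta(A)$.
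\item[{\rm(b)}] If $k\leqslant4$, then $\underline{\rm mr}(A)=\beta(A)$ for every $A$, and ${\rm mr}(A)=\beta(A)$ for almost
every $A$.
\item[{\rm(c)}] If $k\leqslant4$ in {\rm(\ref{11})} and $B$ has full column rank, then {\rm(\ref{12})} holds for almost every $A$.
\item[{\rm(d)}] For each $k\geqslant5$, the equalities $\underline{\rm mr}=\beta$ and $\delta=b$ fail for some matrices with
blocks of order one. The constant $2$ in {\rm(a)} and in Theorem {\rm\ref{T41}(a)} cannot be replaced by a smaller one
independent of $k$.
\end{enumerate}
\end{theorem}

\pf By (\ref{41}), $b(U_A)=\beta(A)$ and $\delta(U_A)\leqslant{\rm mr}(A)$. Compactness of the unitary group makes $\delta$ lower
semicontinuous, so $\delta(U_A)\leqslant\underline{\rm mr}(A)$. Conversely, let $D$ attain $\delta(U_A)$. For small
$\varepsilon>0$, the matrices $e^{\ii\varepsilon}U_A$ and $e^{\ii\varepsilon}D$ are the Cayley transforms of Hermitian matrices
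$A_\varepsilon$ and $X_\varepsilon$. Here $X_\varepsilon$ is block diagonal, $A_\varepsilon\to A$, and
$r(A_\varepsilon-X_\varepsilon)=\delta(U_A)$. Thus $\underline{\rm mr}(A)=\delta(U_A)$, and Theorem \ref{T41} gives (a) and the
first half of (b). The level sets of ${\rm mr}$ are semialgebraic. So ${\rm mr}$ is locally constant outside a set of measure zero,
and there it equals $\underline{\rm mr}$. This completes (b).

For (c), a congruence makes $B=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. For almost every $A$, both $A$ and its
lower right block are nonsingular, and the Schur complement of that block is $C^{-1}$. The minimal rank in ${\cal S}$ is then
$m-r(B)+{\rm mr}(C^{-1})$. The Schur complement is a translate of the upper left block, so (b) and Fubini's theorem give
${\rm mr}(C^{-1})=\beta(C^{-1})$ almost everywhere. Finally $\beta(C^{-1})=\beta(C)$, because $C(C^{-1}T-TC^{-1})C=TC-CT$.

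For (d), take blocks of order one and $A$ real symmetric. Then $AT-TA$ is real skew-symmetric, so
$\beta(A)\leqslant\lfloor k/2\rfloor$. The matrices $A_\varepsilon$ above are functions of $A$, hence symmetric, hence real. So
$A$ is a limit of sums of a real diagonal matrix and a real symmetric matrix of rank $a=\underline{\rm mr}(A)$. Real symmetric
matrices of rank $a$ have codimension $\binom{k-a+1}{2}$. Counting dimensions, as in Ledermann's bound \cite{Le}, gives
$\binom{k-a+1}{2}\leqslant k$ for almost every real $A$. For $k=5$ this means $a\geqslant3>\beta(A)$. Appending zero rows and columns
preserves $\beta$ and cannot lower $\underline{\rm mr}$, which gives examples for all $k\geqslant5$. In general
$a\geqslant k-\sqrt{2k}$, so $a/\beta(A)$ tends to $2$ as $k\to\infty$. \epf

\section{Hardness of the minimal rank for four terms}

Theorem \ref{T32} covers all data, whereas the formula for ${\rm mr}$ in Theorem \ref{T42}(b) has an exceptional set. No
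polynomial-time formula can cover that set unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{T51}
Let $k=4$ and $n_1=\cdots=n_4=n$. For Hermitian $A$ with entries in ${\mathbb Q}(\ii)$, deciding whether
${\rm mr}(A)\leqslant2n$ is NP-hard.
\end{theorem}

\pf We reduce from three-dimensional matching \cite{Ka}. An instance consists of three partitions of $\{1,\ldots,n\}$, each into
$s$ nonempty classes. The question is whether some set $J$ meets every class exactly once. Equivalently, $J$ should meet each class
of the first two partitions at most once and each class of the third at least once.

For $j=1,2$, let $C_j$ have entry $1$ where the row and column indices lie in the same class of the $j$th partition, and $0$
elsewhere. Let $C_3$ be the direct sum, over the classes of the third partition, of the matrices $aI_a-{\bf 1}{\bf 1}^{*}$, where
$a$ is the size of the class and ${\bf 1}$ is the vector of ones. Let $C_4=I_n$. Then $J$ solves the instance if and only if the
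principal submatrices
\begin{equation}\label{51}
C_1[J],\quad C_2[J],\quad C_3[J^{c}],\quad C_4[J^{c}]
\end{equation}
are all nonsingular. Put
$$
\Lambda=\ii\,\diag(1,\ldots,n),\quad F=\begin{bmatrix}I&I\\I&\Lambda\end{bmatrix},\quad
\Omega=\begin{bmatrix}0&F^{*}\\F&0\end{bmatrix},\quad C=\diag(C_1,\ldots,C_4).
$$
Since $\Omega$ is nonsingular, we can multiply $C$ by one of the integers $1,\ldots,4n+1$ so that $\Omega-C$ is nonsingular. Set
$A=(\Omega-C)^{-1}$, which can be computed in polynomial time.

For $X=\diag(X_1,\ldots,X_4)$ put $L_j=\{(X_jz,\,z+C_jX_jz)\mid z\in\C^n\}$. As $X_j$ runs over $\CH^{n}$, the subspace $L_j$ runs
over all Lagrangians for (\ref{311}) that are transversal to the graph of $C_j$. Multiplication by $A$ maps $\ker(A-X)$ onto
$$
K=\{v\mid(v_j,(\Omega v)_j)\in L_j,\ j=1,\ldots,4\}.
$$
Use $x=(v_1,v_2)$ and $y=F^{*}(v_3,v_4)$ as coordinates. The first two conditions say that $(x_j,y_j)\in L_j$ for $j=1,2$, and they
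define a space of dimension $2n$. So $\dim K\geqslant2n$ if and only if they imply the other two conditions.

Let $L^{\vee}$ denote $L$ with its two components exchanged. The other two conditions are
$((Fx)_j,((F^{*})^{-1}y)_j)\in L_{j+2}^{\vee}$ for $j=1,2$, where
$$
(F^{*})^{-1}=\begin{bmatrix}\Gamma\Lambda^{*}&-\Gamma\\-\Gamma&\Gamma\end{bmatrix},\qquad\Gamma=(\Lambda^{*}-I)^{-1}.
$$
Hence $\dim K\geqslant2n$ if and only if
\begin{align*}
L_3^{\vee}&=\diag(I,\Gamma\Lambda^{*})L_1=\diag(I,-\Gamma)L_2,\\
L_4^{\vee}&=\diag(I,-\Gamma)L_1=\diag(\Lambda,\Gamma)L_2.
\end{align*}
These equations make $L_1$ invariant under $\diag(\Lambda,\Lambda^{*})$, whose eigenvalues are distinct. So $L_1$ is a coordinate
subspace, and being Lagrangian it equals $\C^{J}\oplus\C^{J^{c}}$ for some $J$. The solutions are therefore exactly
$$
L_1=L_2=\C^{J}\oplus\C^{J^{c}},\qquad L_3=L_4=\C^{J^{c}}\oplus\C^{J}.
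$$
These subspaces are transversal to the graphs of the $C_j$ precisely when the matrices (\ref{51}) are nonsingular. Thus
${\rm mr}(A)\leqslant2n$ if and only if the instance has a solution. \epf

Three questions are left open here. The first is the generic minimal rank for four terms whose ranges $\R(B_j)$ are not independent.
The second is the real symmetric case, since Lemma \ref{L22} and our general position arguments use complex scalars. The third is
the minimal rank under the constraint $\sum B_jX_jB_j^{*}\leqslant^{-}A$ with several terms.

\end{document}
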